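\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Sharp Range of Step Size and Inertia for the\\ Inertial Bregman Proximal Difference-of-Convex Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The inertial Bregman proximal difference-of-convex algorithm (iBPDCA) of Chow, Huang, Wu, Zeng and Aviles-Rivero is known to converge for step sizes below $1/L$, weakly convex regularizers and suitably limited inertia. We find the exact threshold on these parameters. It is an explicit function with three branches, two of which concern steps longer than $1/L$. On one side of the threshold, the iterates converge with finite length under the Kurdyka--\L{}ojasiewicz property. The Euclidean kernel needs no line search, and any other strongly convex $C^2$ kernel needs only a test that intervenes finitely often. On the other side, periodic orbits exist for every such kernel in sufficiently high dimension. In the Euclidean case the gap to the threshold also gives the asymptotically exact worst-case rate. Our convergence theorem contains the original one, and it widens the guarantee for Plug-and-Play iterations.
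\end{abstract}

\section{Introduction}
We study the difference-of-convex (DC) composite problem
\begin{equation}\label{eq:P}
\min_{x\in\R^n}\ \Psi(x):=f_1(x)-f_2(x)+g(x).
\end{equation}
Here $f_1$ and $f_2$ are finite convex functions, $f_1$ is differentiable, and $g$ is proper, lower semicontinuous (lsc) and possibly nonconvex. Chow et al.~\cite{Chow} solve \eqref{eq:P} by iBPDCA. Given a kernel $h$ with Bregman distance $D_h$, a step size $\lambda>0$ and $x^{-1}=x^0\in\dom g$, the method computes
\begin{equation}\label{eq:alg}
y^k=x^k+\beta_k(x^k-x^{k-1}),\qquad \xi^k\in\partial f_2(x^k),\qquad x^{k+1}\in T_\lambda(y^k,\xi^k),
\end{equation}
where $T_\lambda(y,\xi):=\argmin_u\{g(u)+\ip{\nabla f_1(y)-\xi}{u}+\frac1\lambda D_h(u,y)\}$. Their two imaging models show why the admissible range of parameters matters.

\paragraph{Rician noise removal.} The kernel is $\frac12\|\cdot\|^2$, and the proximal map of $\lambda g$ is a trained denoiser. Since the denoiser fixes the product $\lambda g$, the step size is also the weight of the data term. A bound on $\lambda$ therefore limits which models can be solved.

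\paragraph{Phase retrieval.} The function $f_1$ is quartic, which leads to the kernel $\frac14\|\cdot\|^4+\frac12\|\cdot\|^2$. Some natural priors for this problem, such as sparsity constraints, are not weakly convex.

\medskip
Suppose that $Lh-f_1$ and $g+\eta h$ are convex, where $\eta=\infty$ means that no convexity is asked of $g$. Put
\[
\ell:=\lambda L,\qquad \omega:=\min\{\lambda\eta,1\}.
\]
The main theorem of \cite{Chow} assumes a Kurdyka--\L{}ojasiewicz (KL) property and local smoothness of $f_2$. It gives convergence with finite length when, for some $\rho<1$,
\begin{equation}\label{eq:old}
\ell<1,\qquad \omega<1,\qquad D_h(x^k,y^k)\le\rho(1-\omega)D_h(x^{k-1},x^k).
\end{equation}
For the Euclidean kernel and constant inertia $\beta$, this says $\ell<1$ and $\omega<1-\beta^2$. We prove that the sharp condition, for inertia bounded by $\beta\in[0,1)$, is
\begin{equation}\label{eq:Theta}
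\Delta:=\Theta(\ell,\beta)-\omega>0,\qquad
\Theta(\ell,\beta):=\begin{cases}
2(1-\beta)-\ell(1-\beta)^2, & 0<\ell\le1,\\[2pt]
2-\dfrac1{2-\ell}-(2-\ell)\beta^2, & 1\le\ell\le\ell_\beta,\\[6pt]
2(1+\beta)-\ell(1+2\beta), & \ell\ge\ell_\beta,
\end{cases}
\end{equation}
where $\ell_\beta:=\frac{1+2\beta}{1+\beta}$. The function $\Theta$ is continuous and strictly decreasing in $\ell$, and $\Theta(1,\beta)=1-\beta^2$.

\paragraph{Contributions.}
\begin{itemize}
\item We prove global convergence whenever $\Delta>0$ (Theorems~\ref{thm:global} and~\ref{thm:inactive}). For the Euclidean kernel, the inertia $\beta_k\in[0,\beta]$ is arbitrary. For other $C^2$ kernels we use a test, and we show that it eventually accepts every such $\beta_k$. The result contains that of \cite{Chow}. It also covers regularizers that are not weakly convex and nonsmooth $f_2$. The tool for long steps is a three-point descent inequality (Lemma~\ref{lem:three}).
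\item Whenever $\Delta<0$, we construct periodic orbits of \eqref{eq:alg} for every strongly convex $C^2$ kernel in sufficiently high dimension (Theorem~\ref{thm:sharp}). Only the surface $\Delta=0$ is left undecided.
\item For the Euclidean kernel we prove $\min_{1\le k\le N}\|x^k-x^{k-1}\|^2\le 2\lambda(\Psi(x^0)-\inf\Psi)/(\Delta N)$. This bound is attained up to a factor $1-O(1/N)$.
\end{itemize}

\paragraph{Organization.} Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:main} states the parameter rules and the results, which are proved in Appendix~\ref{app:proofs}. Section~\ref{sec:pnp} treats Plug-and-Play (PnP) iterations, and Section~\ref{sec:end} concludes.

\section{Related Work}\label{sec:related}
\subsection{Difference-of-Convex Algorithm}
The DC algorithm \cite{TaoAn} and its proximal form \cite{Gotoh} were combined with extrapolation by Wen, Chen and Pong \cite{WCP18} for convex $g$. Liu, Pong and Takeda \cite{LPT} removed the smoothness of $f_2$ from that analysis by using a potential built on the conjugate $f_2^*$. We borrow their device.

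Bregman versions rest on relative smoothness \cite{BBT,BSTV} and are due to Takahashi, Fukuda and Tanaka \cite{TFT} and to Phan and Le Thi \cite{PL}. Both require convex $g$ when inertia is present, and \cite{Chow} relaxes this to weak convexity. Table~\ref{tab} compares the conditions. Tight worst-case rates have been studied for the DC algorithm without inertia \cite{AKZ,RPG} and for its boosted variant \cite{AKT}. Kernels that are singular on a boundary \cite{CFS} raise a separate question, which we do not address.

\begin{table}[t]
\centering
\begin{tabular}{l|ccc}
\hline
Analysis & $g$ & Bregman & Range for $h=\frac12\|\cdot\|^2$\\ \hline
pDCAe \cite{WCP18,LPT} & convex & no & $\ell=1$, $\beta<1$\\
BPDCA \cite{TFT} & lsc & yes & $\ell<1$, $\beta=0$\\
BPDCAe \cite{TFT} & convex & yes & $\ell<1$, $\beta<1$\\
DCAe \cite{PL} & convex & yes & $\ell=1$, $\beta<1$\\
iBPDCA \cite{Chow} & weakly convex & yes & $\ell<1$, $\omega<1-\beta^2$\\
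This paper & lsc & yes & $\omega<\Theta(\ell,\beta)$, sharp\\ \hline
\end{tabular}
\caption{Parameter ranges for Problem~\eqref{eq:P} with convex $f_1$.}\label{tab}
\end{table}

\subsection{Plug-and-Play Method}
Gradients of convex functions are proximal maps of possibly nonconvex penalties \cite{GN}. Hurault, Leclaire and Papadakis \cite{HLP} used this fact to prove convergence with gradient step denoisers. For the PnP proximal gradient method without inertia, \cite{HCLP} obtains the condition $\ell+\omega<2$. This is \eqref{eq:Theta} at $\beta=0$.

\subsection{Acceleration in Proximal Algorithms}
Tests of the form \eqref{eq:old} appear in \cite{Zhang,MOPS} and extend a Euclidean condition from \cite{WCP17}. For $f_2=0$ and the Euclidean kernel, sufficient conditions that trade step size against inertia are given in \cite{PS,LFP,WL}. Some of them allow arbitrary lsc $g$, or steps above $1/L$ when $g$ is convex. They rely on the usual descent lemma. In the Euclidean case that lemma also proves sufficiency of our first branch, so we regard that step as routine. It does not give the other two branches when $\beta>0$. Checking a trial step and falling back on a safe one is also a known idea \cite{LL}; see \cite{YTT} for a recent Bregman method of this kind.

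Cycles were used to rule out convergence of momentum methods on convex functions in \cite{LRP,GDT,GTD}. Our worst-case functions $f_1$ are smoothed polyhedral functions, as in the interpolation theory of Taylor, Hendrickx and Glineur \cite{THG}. To our knowledge, the threshold \eqref{eq:Theta} has not been determined before, even for the Euclidean kernel and convex $g$.

\section{Inertial Bregman Proximal DC Algorithm}\label{sec:main}
\subsection{Notations and Preliminaries}
For a differentiable function $f$, let $D_f(u,y):=f(u)-f(y)-\ip{\nabla f(y)}{u-y}$. We write $d^k:=x^k-x^{k-1}$ and $\Psi^*:=\inf\Psi$. A point $x$ is \emph{critical} if $0\in\nabla f_1(x)-\partial f_2(x)+\partial g(x)$. Appendix~\ref{app:prelim} recalls subdifferentials, definability and the KL property. Following \cite{LPT}, we set
\[
\Phi(x,\xi):=f_1(x)+g(x)-\ip{\xi}{x}+f_2^*(\xi).
\]
Then $\Phi(x,\xi)\ge\Psi(x)$, with equality when $\xi\in\partial f_2(x)$.

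\begin{assumption}\label{as:1}
\begin{itemize}
\item[(i)] The kernel $h:\R^n\to\R$ is $\kappa$-strongly convex and differentiable, and $\nabla h$ is Lipschitz on bounded sets.
\item[(ii)] The function $f_1:\R^n\to\R$ is convex and differentiable, and $Lh-f_1$ is convex, where $L>0$.
\item[(iii)] The function $f_2:\R^n\to\R$ is convex, $g$ is proper and lsc, and $\eta\in[0,\infty]$. If $\eta<\infty$, then $g+\eta h$ is convex.
\item[(iv)] The sublevel sets of $\Psi$ are bounded.
\end{itemize}
\end{assumption}

Under this assumption $\Psi^*$ is finite. Moreover, $\nabla f_1$ is Lipschitz on each ball, because $f_1$ and $C\|\cdot\|^2-f_1$ are both convex there for some $C$. The set $T_\lambda(y,\xi)$ is nonempty whenever $\min\{\ell,\omega\}<1$. Indeed, for $\omega<1$ the subproblem is strongly convex. For $\ell<1$, the inequality $g\ge\Psi^*+f_2-f_1$ bounds its objective from below by an affine function plus $(\frac1\lambda-L)D_h(\cdot,y)$.

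The analysis turns on the quantity
\begin{equation}\label{eq:Gamma}
\Gamma(x,y,u):=D_h(x,y)-D_h(u,y)-(1-\omega)D_h(x,u)+\lambda\big[D_{f_1}(u,y)-D_{f_1}(x,y)\big].
\end{equation}
The next two lemmas are proved in Appendix~\ref{pf:basic}.

\begin{lemma}[One-step estimate]\label{lem:step}
Let Assumption~\ref{as:1} hold. If $x\in\dom g$, $\xi\in\partial f_2(x)$ and $u\in T_\lambda(y,\xi)$, then $\lambda\Phi(u,\xi)\le\lambda\Psi(x)+\Gamma(x,y,u)$.
\end{lemma}

\begin{lemma}[Three-point descent inequality]\label{lem:three}
Let Assumption~\ref{as:1} hold. Take $x,y,u\in\R^n$ and $a\in[0,1)$, and put $r:=\frac{u-ax-(1-a)y}{1-a^2}$. Then
\[
D_{f_1}(u,y)-D_{f_1}(x,y)\le L\big[(1-a)D_h(y+r,y)+aD_h(x+(1-a)r,x)+(1-a)D_h(x-ar,x)\big].
\]
For $h=\frac12\|\cdot\|^2$, the right-hand side equals $\frac{L}{2(1-a^2)}\|u-ax-(1-a)y\|^2$.
\end{lemma}

The case $a=0$ is the estimate used in \cite{Chow}. For long steps a positive $a$ is better.

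\subsection{The Proposed Parameter Rules}
Given $\ell$ and $\beta$, define
\begin{equation}\label{eq:a}
a:=\min\Big\{\max\{\ell-1,0\},\frac\beta{1+\beta}\Big\},\qquad
\theta:=\beta\Big|1-\frac\ell{1+a}\Big|+\ell\beta^2\,\frac{1-a}{1+a}.
\end{equation}
We run \eqref{eq:alg} under one of three rules. Each comes with a function $M$ and a number $\rho\in[0,1)$, and we write $M_k:=M(x^k,x^{k-1})$.

\paragraph{Rule A (Euclidean kernel, no test).} Let $h=\frac12\|\cdot\|^2$ and $\Delta>0$. Choose any $\beta_k\in[0,\beta]$. For the analysis, set $M(u,x):=\frac{\theta+\Delta}2\|u-x\|^2$ and $\rho:=\frac\theta{\theta+\Delta}$.

\paragraph{Rule B (any kernel, $\ell\le1$).} Fix $\rho\in(0,1)$ and $\sigma\in[0,1)$ with $1-\omega+\sigma(1-\ell)>0$. Set
\[
M(u,x):=(1-\omega)D_h(x,u)+\sigma(1-\ell)D_h(u,x).
\]
Choose any $\beta_k\in[0,1]$ such that
\begin{equation}\label{eq:testB}
\ell D_h(x^k,y^k)+(1-\ell)(1-\sigma)D_h(x^k,w^k)\le\rho M_k,
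\end{equation}
where $w^k$ solves $\nabla h(y^k)=\sigma\nabla h(x^k)+(1-\sigma)\nabla h(w^k)$. This point exists because $\nabla h$ is a bijection. The test is made before the subproblem is solved, and $\beta_k=0$ always passes it.

\paragraph{Rule C (any kernel, $\ell>1$, $\omega<1$).} Fix $\rho\in(0,1)$ and $m>0$, and set $M(u,x):=mD_h(x,u)$. Choose any $\beta_k\in[0,1]$ and compute $u\in T_\lambda(y^k,\xi^k)$. Accept $x^{k+1}=u$ if
\begin{equation}\label{eq:testC}
\Gamma(x^k,y^k,u)+M(u,x^k)\le\rho M_k.
\end{equation}
Otherwise, redo this one iteration with $\beta_k=0$ and the step size $\lambda_0:=1/\max\{L,\eta+m/\lambda\}$.

\medskip
Neither test evaluates $g$ or $f_2$.

\subsection{Convergence of iBPDCA}
The three rules lead to the same inequality, proved in Appendix~\ref{pf:decrease}.

\begin{lemma}[Sufficient decrease]\label{lem:dec}
Under Assumption~\ref{as:1} and any of Rules A--C,
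\begin{equation}\label{eq:dec}
\lambda\Phi(x^{k+1},\xi^k)+M_{k+1}\le\lambda\Psi(x^k)+\rho M_k\qquad(k\ge0).
\end{equation}
\end{lemma}

\begin{proposition}[Subsequential convergence and rate]\label{prop:sub}
Under Assumption~\ref{as:1} and any of Rules A--C, the following statements hold.
\begin{itemize}
\item[(i)] The sequences $\{x^k\}$ and $\{\xi^k\}$ are bounded, $d^k\to0$, and $\zeta:=\lim_k\Psi(x^k)$ exists.
\item[(ii)] If $(\bar x,\bar\xi)$ is a cluster point of $\{(x^{k+1},\xi^k)\}$, then $\bar\xi\in\partial f_2(\bar x)\cap(\nabla f_1(\bar x)+\partial g(\bar x))$ and $\Psi(\bar x)=\Phi(\bar x,\bar\xi)=\zeta$. In particular, $\bar x$ is critical.
\item[(iii)] Under Rule A, for every $N\ge1$,
\begin{equation}\label{eq:rate}
\min_{1\le k\le N}\|d^k\|^2\le\frac{2\lambda(\Psi(x^0)-\Psi^*)}{\Delta N}.
\end{equation}
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{pf:sub}. Convergence of the whole sequence needs one more hypothesis.

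\begin{assumption}\label{as:2}
At least one of the following holds.
\begin{itemize}
\item[(a)] $\Psi$ is a KL function, and $f_2$ has a locally Lipschitz gradient on an open set containing the critical points.
\item[(b)] $\Phi$ is a KL function. This is the case if $f_1$, $f_2$ and $g$ are definable.
\end{itemize}
\end{assumption}

\begin{theorem}[Global convergence of iBPDCA]\label{thm:global}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, and let $\{x^k\}$ be generated under any of Rules A--C. Then $\sum_k\|x^{k+1}-x^k\|<\infty$, and $\{x^k\}$ converges to a critical point of \eqref{eq:P}.
\end{theorem}

For the Euclidean kernel, this covers the whole region $\Delta>0$. The next theorem shows that Rules B and C reach the same region for every $C^2$ kernel.

\begin{theorem}[The tests intervene finitely often]\label{thm:inactive}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold with $h\in C^2$. Let $\beta\in(0,1)$ satisfy $\Delta>0$, and fix $\rho\in(\frac\theta{\theta+\Delta},1)$. If $\ell\le1$, use Rule B with $\sigma=1-\beta$. If $\ell>1$, use Rule C with $m\in(\theta/\rho,\theta+\Delta)$. These choices are admissible. Along any run there is an index $K$ such that, for all $k\ge K$, every $\beta_k\in[0,\beta]$ passes the test.
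\end{theorem}

The two theorems are proved in Appendices~\ref{pf:global} and~\ref{pf:inactive}.

\begin{remark}[The original theorem is a special case]
In \cite{Chow}, $\nabla h$ is Lipschitz on every bounded subset of $\R^n$, so the kernel has full domain, as it does here. Constraints can be placed in $g$. Their regularizer is $\eta_0$-weakly convex, so we may take $\eta=\eta_0/\kappa$. Their step size satisfies $1/\lambda>\max\{\delta+\eta_0/\kappa,L\}$, and their line search implies \eqref{eq:old} with $\rho=\lambda\delta/(1-\omega)<1$. This is Rule B with $\sigma=0$.

They also assume that $H_\delta(x,y)=\Psi(x)+\delta D_h(y,x)$ is a KL function. The second term is strictly differentiable with zero gradient on the diagonal, so $\partial H_\delta(x,x)=\partial\Psi(x)\times\{0\}$. Hence $\Psi$ is a KL function. Together with their hypothesis on $f_2$, this gives Assumption~\ref{as:2}(a).
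\end{remark}

\begin{remark}[Explicit ranges]
For convex $g$, the condition $\Delta>0$ reads
\[
\lambda L<\frac{2(1+\beta)}{1+2\beta}\quad\text{if }\beta\le\tfrac1{\sqrt2},\qquad\qquad
\lambda L<2-\frac1{1+\sqrt{1-\beta^2}}\quad\text{if }\beta\ge\tfrac1{\sqrt2}.
\]
The first bound is the stability limit of Nesterov's method on convex quadratics (see \cite{GDT}). For $\beta>1/\sqrt2$ the second bound is strictly smaller than that limit. For arbitrary lsc $g$, the condition is $\lambda L<(1-2\beta)/(1-\beta)^2$.
\end{remark}

\subsection{Sharpness of the Threshold}
None of the three branches of $\Theta$ can be improved. The proof occupies Appendices~\ref{pf:path}--\ref{pf:sharp}.

\begin{theorem}[Sharpness]\label{thm:sharp}
Fix $\lambda,L>0$, $\eta\in[0,\infty]$ and $\beta\in[0,1)$. Run \eqref{eq:alg} from $x^{-1}=x^0$ with $\beta_k\equiv\beta$ and no test.
\begin{itemize}
\item[(i)] Let $\Delta<0$. There is an $n_0$ such that, for every $n\ge n_0$ and every strongly convex $h\in C^2(\R^n)$, some problem satisfying Assumption~\ref{as:1} has a nonconstant periodic orbit. In this problem $\nabla f_2$ is globally Lipschitz and the subproblems have unique solutions. If $h$ is definable, then so are $f_1,f_2,g$, and both parts of Assumption~\ref{as:2} hold.
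\item[(ii)] Let $\Delta>0$ and $h=\frac12\|\cdot\|^2$. There is a constant $C$ such that, for every $N\ge2$, some semialgebraic problem satisfying Assumption~\ref{as:1} has an orbit with $\Psi(x^0)>\Psi^*$ and
\[
\min_{1\le k\le N}\|d^k\|^2\ge\Big(1-\frac CN\Big)\frac{2\lambda(\Psi(x^0)-\Psi^*)}{\Delta N}.
\]
\item[(iii)] Let $\ell>1$, $\beta=0$ and $\eta=0$. There are a semialgebraic kernel and a semialgebraic problem on $\R^2$ that satisfy Assumption~\ref{as:1} and have an orbit of period three.
\end{itemize}
\end{theorem}

Part (iii) shows that, for general kernels, long steps do require a safeguard such as Rule C.

\section{Plug-and-Play iBPDCA}\label{sec:pnp}
Take $h=\frac12\|\cdot\|^2$ and replace the proximal step by a denoiser $\mathcal D$:
\begin{equation}\label{eq:pnp}
x^{k+1}=\mathcal D\big(y^k-\lambda(\nabla f_1(y^k)-\xi^k)\big).
\end{equation}

\begin{corollary}[Convergence of PnP-iBPDCA]
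Let $\mathcal D=\nabla\psi$ be $\Lambda$-Lipschitz, with $\psi$ convex and $\Lambda\ge1$. Put $g:=\frac1\lambda(\psi^*-\frac12\|\cdot\|^2)$. Suppose that $f_1$ is convex with $L$-Lipschitz gradient, $f_2$ is convex, $\Psi$ has bounded sublevel sets and Assumption~\ref{as:2} holds. If $\beta_k\in[0,\beta]$ and
\[
1-1/\Lambda<\Theta(\lambda L,\beta),
\]
then the iterates \eqref{eq:pnp} converge with finite length to a critical point of \eqref{eq:P}.
\end{corollary}

\begin{proof}
The unique minimizer of $\lambda g(u)+\frac12\|u-v\|^2=\psi^*(u)-\ip vu+\frac12\|v\|^2$ is $\nabla\psi(v)$, as in \cite{GN,HLP}. Thus \eqref{eq:pnp} is \eqref{eq:alg}. Since $\psi^*$ is $\frac1\Lambda$-strongly convex, we may take $\omega=1-1/\Lambda$. Theorem~\ref{thm:global} applies with Rule A.
\end{proof}

The gradient step denoiser of \cite{Chow} has this form with $\Lambda\le2$. For a softplus network, $\psi$ and $g$ are definable in $\R_{\rm an,exp}$. The Rician data terms are real analytic, hence definable in that structure on every closed ball, so Assumption~\ref{as:2}(a) holds. With the value $\omega=\frac12$ used in \cite{Chow}, condition \eqref{eq:old} requires $\lambda L<1$ and $\beta<1/\sqrt2$. The corollary allows, for example, every $\lambda L<\sqrt5-1$ at $\beta=\frac12$, and every $\beta<\frac34$ when $\lambda L$ is small enough.

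\section{Conclusions}\label{sec:end}
The single quantity $\Delta=\Theta(\lambda L,\beta)-\min\{\lambda\eta,1\}$ governs iBPDCA. Its sign separates guaranteed convergence from the existence of periodic orbits, and in the Euclidean case its size gives the exact leading term of the worst-case rate. We have not settled the boundary $\Delta=0$. The dimension of our examples depends on the parameters, so the threshold in a fixed small dimension also remains open.

\appendix
\section{Preliminaries of Nonconvex Nonsmooth Optimization}\label{app:prelim}
We write $\partial F$ for the limiting subdifferential of a proper lsc function $F$. It satisfies Fermat's rule and the sum rule with $C^1$ functions. If $x_j\to x$, $F(x_j)\to F(x)$ and $\partial F(x_j)\ni v_j\to v$, then $v\in\partial F(x)$.

A \emph{desingularizing function} is a continuous concave $\varrho:[0,\tau)\to\R_+$ with $\varrho(0)=0$ that is $C^1$ on $(0,\tau)$ with $\varrho'>0$. The function $F$ has the \emph{KL property} at $\bar p\in\dom\partial F$ if, for some such $\varrho$,
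\begin{equation}\label{eq:KL}
\varrho'(F(p)-F(\bar p))\,\dist(0,\partial F(p))\ge1
\end{equation}
for all $p$ near $\bar p$ with $0<F(p)-F(\bar p)<\tau$. It is a \emph{KL function} if this holds at every point of $\dom\partial F$. We use two known facts.
\begin{itemize}
\item If $F$ is constant on a compact set $\Omega$ and has the KL property at each of its points, then one $\varrho$ gives \eqref{eq:KL} for all $\bar p\in\Omega$ and all $p$ in a neighborhood of $\Omega$ with $0<F(p)-F(\bar p)<\tau$ \cite[Lemma~6]{BST}.
\item Every proper lsc definable function is a KL function \cite{BDLS,ABRS}. Here \emph{definable} refers to one fixed o-minimal structure on the real field. Semialgebraic functions are definable, and so are sums and conjugates of definable functions.
\end{itemize}

\section{Proofs for Section~\ref{sec:main}}\label{app:proofs}

\subsection{Proofs of Lemmas~\ref{lem:step} and~\ref{lem:three}}\label{pf:basic}
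\begin{proof}[Proof of Lemma~\ref{lem:step}]
The point $u$ minimizes $J(v):=\lambda g(v)+\lambda\ip{\nabla f_1(y)-\xi}{v}+D_h(v,y)$. We claim that
\[
J(x)-J(u)\ge(1-\omega)D_h(x,u).
\]
For $\omega=1$ this is minimality. For $\omega<1$, the function $J-(1-\omega)h$ is convex and has the subgradient $-(1-\omega)\nabla h(u)$ at $u$, which gives the claim. Now $\Psi(x)=\Phi(x,\xi)$, and
\begin{equation}\label{eq:id}
f_1(u)-f_1(x)-\ip{\nabla f_1(y)}{u-x}=D_{f_1}(u,y)-D_{f_1}(x,y).
\end{equation}
Therefore $\lambda\Phi(u,\xi)-\lambda\Psi(x)=J(u)-J(x)+(1-\omega)D_h(x,u)+\Gamma(x,y,u)\le\Gamma(x,y,u)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:three}]
Let $F:=D_{f_1}(\cdot,y)$. Both $F$ and $Lh-F$ are convex, and $0\le F\le LD_h(\cdot,y)$. The points $v_1:=y+r$, $v_2:=x+(1-a)r$ and $v_3:=x-ar$ satisfy
\[
u=(1-a)v_1+av_2,\qquad x=av_2+(1-a)v_3.
\]
The first relation gives $F(u)\le(1-a)LD_h(v_1,y)+aF(v_2)$. Next, average the inequalities $F(v_i)\le F(x)+\ip{\nabla F(x)}{v_i-x}+LD_h(v_i,x)$ for $i=2,3$ with weights $a$ and $1-a$. The linear terms cancel and $F(v_3)\ge0$, so
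\[
aF(v_2)\le F(x)+L\big[aD_h(v_2,x)+(1-a)D_h(v_3,x)\big].
\]
The two bounds together prove the inequality. In the Euclidean case, its right-hand side is $\frac L2[(1-a)+a(1-a)^2+(1-a)a^2]\|r\|^2=\frac L2(1-a^2)\|r\|^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:dec} (Sufficient decrease)}\label{pf:decrease}
Write $(x,y,u)=(x^k,y^k,x^{k+1})$. For a step of size $\lambda$, Lemma~\ref{lem:step} reduces \eqref{eq:dec} to \eqref{eq:testC}.

\emph{Rule A.} With $a$ from \eqref{eq:a}, Lemma~\ref{lem:three} gives $2\Gamma(x,y,u)\le\mathcal Q(u-x,y-x)$, where
\[
\mathcal Q(d,w):=\|w\|^2-\|d-w\|^2-(1-\omega)\|d\|^2+\frac\ell{1-a^2}\|d-(1-a)w\|^2.
\]
We show that, for any norm induced by an inner product,
\begin{equation}\label{eq:Q}
\mathcal Q(d,w)\le\theta\|d'\|^2-(\theta+\Delta)\|d\|^2\qquad\text{whenever }\|w\|\le\beta\|d'\|.
\end{equation}
Taking $d'=d^k$ then gives \eqref{eq:testC}. Put $c:=1-\frac\ell{1+a}$ and expand:
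\[
\mathcal Q(d,w)=-\Big(2-\omega-\frac\ell{1-a^2}\Big)\|d\|^2+2c\ip dw+\ell\,\frac{1-a}{1+a}\|w\|^2.
\]
Since $2c\ip dw\le\beta|c|(\|d\|^2+\|d'\|^2)$, inequality \eqref{eq:Q} follows from the identity
\[
2-\frac\ell{1-a^2}-2\beta|c|-\ell\beta^2\frac{1-a}{1+a}=\Theta(\ell,\beta),
\]
which we check on each branch.
\begin{itemize}
\item For $\ell\le1$, we have $a=0$, and the left side is $2-\ell-2\beta(1-\ell)-\ell\beta^2=2(1-\beta)-\ell(1-\beta)^2$.
\item For $1\le\ell\le\ell_\beta$, we have $1+a=\ell$ and $c=0$. The left side is $2-\frac1{2-\ell}-(2-\ell)\beta^2$.
\item For $\ell\ge\ell_\beta$, we have $c\le0$ and $(1-a)\beta=a$. The left side is $2(1+\beta)-\ell\frac{(1+(1-a)\beta)^2}{1-a^2}$, and this fraction equals $\frac{1+a}{1-a}=1+2\beta$.
\end{itemize}

\emph{Rule B.} With $w=w^k$, we have
\[
D_h(u,y)=\sigma D_h(u,x)+(1-\sigma)D_h(u,w)+D_h(x,y)-(1-\sigma)D_h(x,w).
\]
Indeed, the two sides have the same gradient in $u$ and agree at $u=x$. Use Lemma~\ref{lem:three} with $a=0$, insert this identity and drop the term $D_h(u,w)\ge0$:
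\begin{align*}
\Gamma(x,y,u)&\le D_h(x,y)-(1-\ell)D_h(u,y)-(1-\omega)D_h(x,u)\\
&\le\ell D_h(x,y)+(1-\ell)(1-\sigma)D_h(x,w)-M(u,x).
\end{align*}
Thus \eqref{eq:testB} implies \eqref{eq:testC}.

\emph{Rule C.} An accepted step satisfies \eqref{eq:testC} by definition. For a redone step we have $y=x$, $\lambda_0L\le1$ and $\lambda_0\eta<1$. Lemma~\ref{lem:step}, applied with $\lambda_0$, gives
\[
\Phi(u,\xi^k)-\Psi(x)\le-(1/\lambda_0-\eta)D_h(x,u)\le-M(u,x)/\lambda,
\]
and \eqref{eq:dec} follows. \qed

\subsection{Proof of Proposition~\ref{prop:sub}}\label{pf:sub}
Let $V_k:=\lambda\Psi(x^k)+M_k$. By \eqref{eq:dec}, $V_{k+1}\le V_k-(1-\rho)M_k$. Also $V_0=\lambda\Psi(x^0)$ and $V_k\ge\lambda\Psi^*$. Hence $\Psi(x^k)\le\Psi(x^0)$ and
\[
(1-\rho)\sum_kM_k\le\lambda(\Psi(x^0)-\Psi^*).
\]
Under Rule A we have $(1-\rho)M_k=\frac\Delta2\|d^k\|^2$, which proves (iii).

The sequence $\{x^k\}$ lies in a sublevel set, so it is bounded. So are $\{y^k\}$ and, since $f_2$ is finite and convex, $\{\xi^k\}$. By Assumption~\ref{as:1}(i), there are $c_1,C_1>0$ with
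\begin{equation}\label{eq:M}
c_1\|d^k\|^2\le M_k\le C_1\|d^k\|^2.
\end{equation}
Thus $d^k\to0$. Since $V_k$ converges, (i) follows.

Let $\lambda'\in\{\lambda,\lambda_0\}$ be the step size used at iteration $k$. Fermat's rule gives
\[
s^{k+1}:=\xi^k-\nabla f_1(y^k)-\tfrac1{\lambda'}\big(\nabla h(x^{k+1})-\nabla h(y^k)\big)\in\partial g(x^{k+1}).
\]
As $\nabla f_1$ and $\nabla h$ are Lipschitz on bounded sets, there is a constant $C_2$ with
\begin{equation}\label{eq:err}
\|s^{k+1}+\nabla f_1(x^{k+1})-\xi^k\|\le C_2(\|d^{k+1}\|+\|d^k\|).
\end{equation}
Let $(x^{k+1},\xi^k)\to(\bar x,\bar\xi)$ along a subsequence. Along it, $x^k$ and $y^k$ also tend to $\bar x$, so $\bar\xi\in\partial f_2(\bar x)$. Comparing $x^{k+1}$ with $\bar x$ in the subproblem gives $\limsup g(x^{k+1})\le g(\bar x)$. By lower semicontinuity, $g(x^{k+1})\to g(\bar x)$. Hence $\Phi(\bar x,\bar\xi)=\Psi(\bar x)=\zeta$, and \eqref{eq:err} yields $\bar\xi-\nabla f_1(\bar x)\in\partial g(\bar x)$. This proves (ii). \qed

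\subsection{Proof of Theorem~\ref{thm:global} (Global convergence)}\label{pf:global}
We follow the KL method of \cite{ABRS,BST}. In case (a) of Assumption~\ref{as:2}, put $F:=\Psi$ and $p^k:=x^k$. In case (b), put $F:=\Phi$ and $p^k:=(x^k,\xi^{k-1})$. Let $F_k:=F(p^k)$ and $t_k:=\|d^k\|+\|d^{k-1}\|$. For all large $k$,
\begin{equation}\label{eq:relerr}
\dist(0,\partial F(p^k))\le C_3t_k.
\end{equation}
In case (a), this follows from \eqref{eq:err}, because $\nabla f_2$ is Lipschitz on a compact neighborhood of the cluster set. In case (b), it follows from \eqref{eq:err} and $x^{k-1}\in\partial f_2^*(\xi^{k-1})$, since
\[
\big(s^k+\nabla f_1(x^k)-\xi^{k-1},\ x^{k-1}-x^k\big)\in\partial\Phi(p^k).
\]

In both cases $\Psi(x^k)\le F_k\le\Phi(x^k,\xi^{k-1})$. So \eqref{eq:dec} shows that $F_k\to\zeta$ and that $U_k:=\lambda(F_k-\zeta)+M_k$ satisfies
\begin{equation}\label{eq:U}
U_{k+1}\le U_k-(1-\rho)M_k,\qquad U_k\downarrow0.
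\end{equation}
If some $U_k$ vanishes, then $\{x^k\}$ is eventually constant and we are done. Assume $U_k>0$ for all $k\ge1$.

By Proposition~\ref{prop:sub}, the cluster set of $\{p^k\}$ is compact, and $F=\zeta$ and $0\in\partial F$ on it. Let $\varrho$ be a desingularizing function for this set. Define the concave function $\chi(s):=\varrho(\frac s{2\lambda})+\sqrt s$. For large $k$ there are two possibilities.
\begin{itemize}
\item If $M_k\ge U_k/2$, then $t_k\ge\sqrt{U_k/(2C_1)}$ by \eqref{eq:M}.
\item Otherwise $F_k-\zeta>\frac{U_k}{2\lambda}>0$. Then \eqref{eq:KL}, \eqref{eq:relerr} and the concavity of $\varrho$ give $C_3t_k\varrho'(\frac{U_k}{2\lambda})\ge1$.
\end{itemize}
Either way, $t_k\chi'(U_k)\ge c_2$ for a constant $c_2>0$. By concavity, \eqref{eq:U} and \eqref{eq:M},
\[
\chi(U_k)-\chi(U_{k+1})\ge c_3\|d^k\|^2/t_k,\qquad c_3:=(1-\rho)c_1c_2.
\]
The inequality $\sqrt{AB}\le A/4+B$ now gives
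\[
\|d^k\|\le\tfrac14\big(\|d^k\|+\|d^{k-1}\|\big)+c_3^{-1}\big(\chi(U_k)-\chi(U_{k+1})\big).
\]
Summing over $k$ bounds the partial sums of $\sum_k\|d^k\|$. Hence $\{x^k\}$ converges, and its limit is critical by Proposition~\ref{prop:sub}. \qed

\subsection{Proof of Theorem~\ref{thm:inactive}}\label{pf:inactive}
If $\ell\le1$, then $\theta=\beta(1-\ell)+\ell\beta^2$. For $\sigma=1-\beta$, a direct computation gives
\begin{equation}\label{eq:sum}
1-\omega+\sigma(1-\ell)=\theta+\Delta>0.
\end{equation}
If $\ell>1$, then $\omega<\Theta(\ell,\beta)<1$. So the rules are admissible, and $x^k\to x^*$ by Theorem~\ref{thm:global}.

Let $\|v\|_*^2:=\ip{\nabla^2h(x^*)v}{v}$. Then
\begin{equation}\label{eq:taylor}
D_h(v,v')=(\tfrac12+o(1))\|v-v'\|_*^2\qquad\text{as }v,v'\to x^*.
\end{equation}
Take any sequence of candidates $b_k\in[0,\beta]$, and put $\hat y^k:=x^k+b_kd^k$. It suffices to show that $b_k$ passes the test for all large $k$.

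\emph{Rule B.} The associated point $\hat w^k$ satisfies $\nabla h(\hat w^k)-\nabla h(x^k)=\frac1\beta(\nabla h(\hat y^k)-\nabla h(x^k))$. Strong convexity gives $\hat w^k-x^k=O(\|d^k\|)$. Expanding $\nabla h$ then gives $\hat w^k-x^k=\frac{b_k}\beta d^k+o(\|d^k\|)$. So twice the left side of \eqref{eq:testB} is
\[
\big(\ell b_k^2+(1-\ell)b_k^2/\beta+o(1)\big)\|d^k\|_*^2\le(\theta+o(1))\|d^k\|_*^2.
\]
By \eqref{eq:sum}, twice the right side is $(\rho(\theta+\Delta)+o(1))\|d^k\|_*^2$. Since $\rho(\theta+\Delta)>\theta$, the test is eventually passed.

\emph{Rule C.} The trial point $u^k$ minimizes $\lambda g+\lambda\ip{\nabla f_1(\hat y^k)-\xi^k}{\cdot}+D_h(\cdot,\hat y^k)$, which is $(1-\omega)\kappa$-strongly convex. At the actual iterate $x^{k+1}$, this function has the subgradient
\[
\lambda\big(s^{k+1}+\nabla f_1(\hat y^k)-\xi^k\big)+\nabla h(x^{k+1})-\nabla h(\hat y^k).
\]
By \eqref{eq:err}, this subgradient tends to zero. Hence $u^k\to x^*$.

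Now bound $\Gamma(x^k,\hat y^k,u^k)$ by Lemma~\ref{lem:three}, with $a$ from \eqref{eq:a}. All points in that bound lie within $O(\|u^k-x^k\|+\|d^k\|)$ of $x^k$. By \eqref{eq:taylor} and \eqref{eq:Q} for the norm $\|\cdot\|_*$,
\[
2\Gamma(x^k,\hat y^k,u^k)\le(\theta+o(1))\|d^k\|_*^2-(\theta+\Delta-o(1))\|u^k-x^k\|_*^2.
\]
Since $\theta<\rho m$ and $m<\theta+\Delta$, the test \eqref{eq:testC} holds for all large $k$. \qed

\subsection{Extremal Paths}\label{pf:path}
The proof of Theorem~\ref{thm:sharp} has two ingredients. We first choose $f_1$ and a long path on which the upper bound for $\Gamma$ is attained at every step. We then choose $f_2$ and $g$ so that the algorithm follows a prescribed polygon.

Multiplying $f_1,f_2,g$ by $\lambda$, we assume from now on that $\lambda=1$. For the Euclidean kernel, \eqref{eq:Gamma} becomes
\begin{equation}\label{eq:GammaE}
2\Gamma(x,y,u)=2\ip{y-x}{u-x}-(2-\omega)\|u-x\|^2+2\big[D_{f_1}(u,y)-D_{f_1}(x,y)\big].
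\end{equation}
The Moreau envelope $f(x):=\min_v\{\varphi(v)+\frac12\|x-v\|^2\}$ of a finite convex function $\varphi$ is convex and has a $1$-Lipschitz gradient. Moreover,
\begin{equation}\label{eq:moreau}
q\in\partial\varphi(v)\quad\Longrightarrow\quad f(v+q)=\varphi(v)+\tfrac12\|q\|^2\ \text{ and }\ \nabla f(v+q)=q.
\end{equation}

\begin{lemma}\label{lem:path}
Let $\ell>0$, $\beta\in[0,1)$ and $N\ge2$. In some Euclidean space there are points $x_{-1},\dots,x_N$ with unit steps $d_k:=x_k-x_{k-1}$, and a finite maximum $\varphi$ of affine functions, with the following property. Let $f$ be the Moreau envelope of $\varphi$, and take $f_1=\ell f$, $h=\frac12\|\cdot\|^2$ and $y_k:=x_k+\beta d_k$. Then
\[
2\Gamma(x_k,y_k,x_{k+1})=\omega-\Theta(\ell,\beta)\qquad(0\le k<N).
\]
\end{lemma}

\begin{proof}
Put $G_k:=f(x_{k+1})-f(x_k)-\ip{\nabla f(y_k)}{d_{k+1}}$. By \eqref{eq:id} and \eqref{eq:GammaE}, we must achieve
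\begin{equation}\label{eq:goal}
2\beta\ip{d_k}{d_{k+1}}+2\ell G_k=2-\Theta(\ell,\beta).
\end{equation}

\emph{Case $\ell\le1$.} On $\R$, take $x_k=k$ and $\varphi(v)=(1-\beta)\max_{0\le k\le N}\{kv-\beta k(k+1)/2\}$. The $k$th piece is maximal on $[k\beta,(k+1)\beta]$. By \eqref{eq:moreau}, $f'=k(1-\beta)$ on $[k,k+\beta]$. Since $f'$ is $1$-Lipschitz, it must have slope one on $[k+\beta,k+1]$ for $k<N$. Hence $2G_k=(1-\beta)^2$, and \eqref{eq:goal} holds.

\emph{Case $\ell\ge\ell_\beta$.} On $\R$, take $x_k=(-1)^k/2$ and $\varphi(v)=2|v|$. Then $f(x)=x^2/2$ on $[-2,2]$, an interval containing all $x_k$ and $y_k$. Hence $2G_k=(1+\beta)^2-\beta^2=1+2\beta$. As $d_kd_{k+1}=-1$, \eqref{eq:goal} holds.

\emph{Case $1<\ell<\ell_\beta$.} Put $a:=\ell-1$, $b:=(1-a)\beta$ and $\gamma:=a/b$. The case assumption means $0<a<b<1$, so $0<\gamma<1$. We proceed in three steps.

\emph{Step 1: the path.} Let $(e_j)_{j\in\mathbb Z}$ be orthonormal in a Hilbert space. Define
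\[
s_k:=c\sum_{i\ge0}(-\gamma)^ie_{k+i},\qquad t_k:=c\sum_{i\ge1}b^ie_{k-i},\qquad d_k:=s_k+t_k,
\]
with $c>0$ chosen so that $\|d_k\|=1$. We work in the finite-dimensional span of the $s_k$ and $t_k$ with $0\le k\le N$. From $s_k+\gamma s_{k+1}=ce_k$ and $t_{k+1}=b(t_k+ce_k)$, we obtain
\begin{equation}\label{eq:rec}
bd_k=t_{k+1}-as_{k+1},\qquad\text{and so}\qquad d_{k+1}-bd_k=(1+a)s_{k+1}.
\end{equation}
For $0\le k\le N$, define
\[
q_k:=\sum_{i=1}^ks_i,\qquad v_k:=\sum_{i=1}^kt_i,\qquad x_k:=v_k+q_k,\qquad A_k(v):=\sum_{i=1}^k\ip{s_i}{v-v_{i-1}}.
\]
Let $\alpha_k:=A_k(v_k)$ and $x_{-1}:=-d_0$. For $0\le k<N$, define
\[
\hat v_k:=\frac{v_{k+1}-av_k}{1-a},\quad \hat\alpha_k:=\frac{\alpha_{k+1}-a\alpha_k}{1-a},\quad \hat q_k:=\frac{q_k-aq_{k+1}}{1-a},\quad \hat A_k:=\frac{A_k-aA_{k+1}}{1-a}.
\]
The affine functions $A_k$ and $\hat A_k$ have gradients $q_k$ and $\hat q_k$. By \eqref{eq:rec}, $y_k=\hat v_k+\hat q_k$. Let $\varphi$ be the maximum of all the $A_k$ and $\hat A_k$.

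\emph{Step 2: $A_j$ attains the maximum at $v_j$, and $\hat A_j$ attains it at $\hat v_j$.} Write $[X^n]$ for the coefficient of $X^n$ in a power series; it is zero for $n<0$. The definitions give
\[
\ip{s_i}{t_r}=[X^{r-i}]\,\frac{c^2bX}{(1-bX)(1+\gamma X)},
\]
which vanishes for $r\le i$. Hence $\ip{s_i}{v_j-v_{i-1}}=\sum_{i<r\le j}\ip{s_i}{t_r}$, the sum being empty if $i\ge j$. Summing over $i$, we get for all $j,k$
\[
\alpha_j-A_k(v_j)=\sum_{k<i<r\le j}\ip{s_i}{t_r}=[X^{j-k}]Z,\qquad Z:=\frac{c^2bX^2}{(1-X)^2(1-bX)(1+\gamma X)}.
\]
Let $\Pi:=\frac{1-aX}{1-a}$. Affine combinations of this identity give
\begin{align*}
\alpha_j-\hat A_k(v_j)&=[X^{j-k}]\,\Pi Z,\\
\hat\alpha_j-A_k(\hat v_j)&=[X^{j+1-k}]\,\Pi Z,\\
\hat\alpha_j-\hat A_k(\hat v_j)&=[X^{j+1-k}]\,\Pi^2Z.
\end{align*}
Because $a<b<1$ and $\gamma<1$, each of the series
\[
\frac1{1-X},\quad\frac1{1-bX},\quad\frac{1-aX}{1-X},\quad\frac{1-aX}{1-bX},\quad\frac1{(1-X)(1+\gamma X)}
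\]
has nonnegative coefficients. Each of $Z$, $\Pi Z$ and $\Pi^2Z$ is a positive multiple of $X^2$ times a product of three of these series. So all four differences above are nonnegative, and they vanish for $k=j$. Consequently
\[
\varphi(v_j)=\alpha_j,\qquad q_j\in\partial\varphi(v_j),\qquad \hat q_j\in\partial\varphi(\hat v_j).
\]

\emph{Step 3: the value of $G_k$.} By \eqref{eq:moreau}, $f(x_k)=\alpha_k+\frac12\|q_k\|^2$ and $\nabla f(y_k)=\hat q_k=q_k-\frac a{1-a}s_{k+1}$. Since $[X^1]Z=0$, we have $\alpha_{k+1}=A_k(v_{k+1})=\alpha_k+\ip{q_k}{t_{k+1}}$. Therefore
\[
f(x_{k+1})-f(x_k)=\ip{q_k}{d_{k+1}}+\tfrac12\|s_{k+1}\|^2.
\]
As $s_{k+1}\perp t_{k+1}$, it follows that $2G_k=\frac{1+a}{1-a}\|s_{k+1}\|^2$. Using $\ell=1+a$ and \eqref{eq:rec},
\[
2\ell G_k=\frac{\|d_{k+1}-bd_k\|^2}{1-a}=\frac1{1-a}+(1-a)\beta^2-2\beta\ip{d_k}{d_{k+1}}.
\]
This is \eqref{eq:goal}, because $1-a=2-\ell$.
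\end{proof}

\subsection{Realizing a Polygon as an Orbit}
The next lemma is a converse to Lemma~\ref{lem:step}. Indices are taken modulo $P$, and $\iota_S$ denotes the indicator function of $S$.

\begin{lemma}\label{lem:real}
Let $h$ and $f_1$ satisfy Assumption~\ref{as:1}(i)--(ii), and let $\omega\in[0,1)$. Let $z_0,\dots,z_{P-1}$ be affinely independent, with $P\ge3$ and convex hull $S$. Fix reals $c_0,\dots,c_{P-1}$, a number $\varepsilon>0$ and a finite set $Y\subset\R^n$. There are a semialgebraic convex $f_2$ with Lipschitz gradient and an affine function $G$ such that $g:=\iota_S+G-\omega h$ satisfies $(f_1+g)(z_i)=c_i$, and the following hold.
\begin{itemize}
\item[(i)] If $y\in Y$ and $c_{i+1}-c_i+\varepsilon<\Gamma(z_i,y,z_{i+1})$, then $T_1(y,\nabla f_2(z_i))=\{z_{i+1}\}$.
\item[(ii)] We have $\Psi(z_i)\le c_i+\varepsilon$ and $\Psi^*\ge\min_E(f_1+g)-\varepsilon$, where $E:=\bigcup_i[z_i,z_{i+1}]$.
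\end{itemize}
\end{lemma}

\begin{proof}
By affine independence, we can choose $G$ with the required values, and affine functions $\pi_j$ with $\pi_j(z_i)=\delta_{ij}$. For a large number $R>0$, put
\[
F_i:=-\varepsilon\pi_{i+1}-R\sum_{j\notin\{i,i+1\}}\pi_j,\qquad F:=\max_iF_i.
\]
We have $F_i(z_i)=0>F_j(z_i)$ for $j\ne i$, so $F=F_i$ near $z_i$. Let $f_2(x):=\min_v\{F(v)+\frac1{2\mu}\|x-v\|^2\}$. Given $R$, choose $\mu>0$ so small that $\nabla f_2(z_i)=\nabla F_i$ for all $i$ and $F-\varepsilon\le f_2\le F$.

(i) The subproblem minimizes over $S$ the function
\[
J:=G-\omega h+\ip{\nabla f_1(y)-\nabla F_i}{\cdot}+D_h(\cdot,y).
\]
This function is $(1-\omega)h$ plus an affine function, so it is strictly convex. It suffices to show that $\ip{\nabla J(z_{i+1})}{z_j-z_{i+1}}>0$ for every $j\ne i+1$.

For $j\notin\{i,i+1\}$, this number is $R$ plus a term independent of $R$. It is therefore positive for all such $i,j$ and all $y\in Y$ once $R$ is large. For $j=i$, we use \eqref{eq:id} and $\ip{\nabla F_i}{z_{i+1}-z_i}=-\varepsilon$ to see that it equals
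\[
J(z_i)-J(z_{i+1})-(1-\omega)D_h(z_i,z_{i+1})=\Gamma(z_i,y,z_{i+1})-(c_{i+1}-c_i)-\varepsilon>0.
\]

(ii) The first bound follows from $F(z_i)=0$. On $S$, the continuous function $\nu:=\min_i\sum_{j\notin\{i,i+1\}}\pi_j$ is nonnegative and vanishes exactly on $E$. Moreover, $\Psi\ge f_1+g+R\nu$ on $S$. By compactness, the minimum of the right side tends to $\min_E(f_1+g)$ as $R\to\infty$.
\end{proof}

The resulting problem satisfies Assumption~\ref{as:1} with any $\eta\ge\omega$, since $\dom g$ is compact. Its subproblems are strongly convex.

We will use the following consequence. Put $\Gamma_i:=\Gamma(z_i,z_i+\beta(z_i-z_{i-1}),z_{i+1})$ for $i\ne0$. Let $\Gamma_0$ be the smaller of the same expression at $i=0$ and $\Gamma(z_0,z_0,z_1)$; the second value accounts for the start $x^{-1}=x^0$. Then
\begin{equation}\label{eq:cycle}
\sum_{i=0}^{P-1}\Gamma_i>0\quad\Longrightarrow\quad x^k=z_{k\bmod P}\ \ (k\ge0)\ \text{ is an orbit for suitable }f_2,\,g.
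\end{equation}
To see this, take $\varepsilon:=\frac1{2P}\sum_i\Gamma_i$ and $c_{i+1}-c_i:=\Gamma_i-2\varepsilon$. These increments sum to zero, so the $c_i$ are well defined. Let $Y$ consist of $z_0$ and the extrapolated points, and apply Lemma~\ref{lem:real}(i) inductively.

\subsection{Proof of Theorem~\ref{thm:sharp} (Sharpness)}\label{pf:sharp}
\emph{Closing the path.} Take the path of Lemma~\ref{lem:path} and put $z_i:=x_i$ for $0\le i\le N$. Return from $z_N$ to $z_0$ along a segment in $N^2$ equal steps. This gives a closed polygon with $P=N+N^2$ vertices. The squared lengths of the return steps sum to at most one.

For any convex $f_1$ with $\ell$-Lipschitz gradient, \eqref{eq:GammaE} gives
\[
\Gamma(x,y,u)\ge-K_0\big(\|y-x\|^2+\|u-x\|^2\big),\qquad K_0:=\tfrac{3+\ell}2.
\]
Hence, for the Euclidean kernel,
\begin{equation}\label{eq:poly}
2\Gamma_i=\omega-\Theta(\ell,\beta)\quad(1\le i<N),\qquad\Gamma_0\ge-2K_0,\qquad\sum_{i=N}^{P-1}\Gamma_i\ge-3K_0.
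\end{equation}
In dimension at least $P$, an arbitrarily small perturbation makes the vertices affinely independent. The numbers $\Gamma_i$ depend continuously on the vertices.

\medskip
\emph{Proof of (i).} Choose $\ell'\in(0,\ell)$ and $\omega'\in[0,1)$ with $\Theta(\ell',\beta)<\omega'\le\omega$. Build the polygon for the parameters $(\ell',\omega')$. By \eqref{eq:poly}, we can fix $N$ so large that the resulting lower bound on $\sum_i\Gamma_i$ is positive. Let $n_0$ be the larger of $P$ and the dimension in Lemma~\ref{lem:path}. For $n\ge n_0$, embed the path in $\R^n$ and extend $\varphi$ by orthogonal projection.

We first flatten $f$ at infinity. Replace $\varphi$ by $\max\{\varphi,A\|\cdot\|-B\}$, where $A$ exceeds the Lipschitz constant of $\varphi$. Take $B$ so large that the values at the finitely many points $x_k-\nabla f(x_k)$ and $y_k-\nabla f(y_k)$ do not change. The old subgradients at these points remain subgradients. By \eqref{eq:moreau}, the relations \eqref{eq:poly} still hold for the new envelope, which we again call $f$. This function is semialgebraic. Outside a ball it equals $A\|\cdot\|$ plus a constant, so $\nabla^2f(v)\preceq(A/\|v\|)I$ there. Put $f_1:=\ell'f$, and perturb the vertices into affinely independent points while keeping $\sum_i\Gamma_i>0$.

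Now let $h$ be the given kernel. Put $W:=\nabla^2h(0)^{-1/2}$ and
\[
h_\tau(v):=\tau^{-2}D_h(\tau Wv,0).
\]
As $\tau\downarrow0$, $h_\tau$ tends to $\frac12\|\cdot\|^2$ in $C^2$ on bounded sets. Also $\nabla^2h_\tau\succeq\kappa W^2\succ0$ everywhere. So there is a radius $r$, independent of $\tau$, such that $\ell h_\tau-f_1$ is locally convex on $\{\|v\|>r\}$. For small $\tau$ we have $\ell\nabla^2h_\tau\succeq\ell'I$ on $\{\|v\|<2r\}$, so $\ell h_\tau-f_1$ is convex on this ball as well. Being locally convex everywhere, it is convex on $\R^n$.

For small $\tau$, the sum $\sum_i\Gamma_i$ computed with $h_\tau$ is still positive. Then \eqref{eq:cycle}, applied with $\omega'$, gives $f_2$, $g$ and a periodic orbit for the kernel $h_\tau$.

Finally, substitute $x=\tau Wv$ and multiply all functions by $\tau^2$. This turns $h_\tau$ into $h$ minus an affine function. It preserves Assumption~\ref{as:1} and maps orbits to orbits. The functions $f_1$ and $f_2$ are semialgebraic, and $g$ is definable whenever $h$ is.

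\medskip
\emph{Proof of (ii).} Constants in $O(\cdot)$ depend only on $\ell,\omega,\beta$. Build the polygon for $\ell$ and $\omega':=\min\{\omega,1-1/N\}$. Perturb its vertices into affinely independent points, changing each edge length and each $\Gamma_i$ by at most $1/N$. Apply Lemma~\ref{lem:real} with $\omega'$, with $Y$ as above, with $\varepsilon=1/N$, and with
\[
c_0=0,\qquad c_{i+1}=c_i+\Gamma_i-2\varepsilon\ \ (0\le i<N),\qquad c_i=c_N\ \ (N<i<P).
\]
The orbit from $z_0$ satisfies $x^k=z_k$ for $0\le k\le N$. Hence $\|d^k\|\ge1-1/N$ for $1\le k\le N$, and $\Psi(x^0)>\Psi^*$ by \eqref{eq:rate}.

By \eqref{eq:poly}, $\min_ic_i\ge-N\Delta/2-O(1)$. Every edge has length at most $2$, and $f_1+g-\frac\ell2\|\cdot\|^2$ is concave on $S$. Thus $f_1+g\ge\min_ic_i-\ell/2$ on $E$. Lemma~\ref{lem:real}(ii) now gives $\Psi(x^0)-\Psi^*\le N\Delta/2+O(1)$, which proves the claim.

\medskip
\emph{Proof of (iii).} Take a triangle $z_0,z_1,z_2$ in $\R^2$. Let $\tilde f$ be the function called $f_2$ in the proof of Lemma~\ref{lem:real}, built for the reversed order of the vertices, with $\varepsilon=1$ and a large $R$. Its values at the vertices lie in $[-1,0]$. Therefore
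\[
D_{\tilde f}(z_i,z_{i+1})\le2,\qquad D_{\tilde f}(z_{i+1},z_i)\ge R-1.
\]
Put $h:=\frac12\|\cdot\|^2+\tilde f$ and $f_1:=\ell h$. With $\beta=\omega=0$, we have
\[
\Gamma_i=(\ell-1)D_h(z_{i+1},z_i)-D_h(z_i,z_{i+1}).
\]
This is positive for large $R$, and \eqref{eq:cycle} gives the orbit. \qed

\end{document}
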